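\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\rank}{\mathit{rank}}
\newcommand{\eps}{\varepsilon}
\newcommand{\myparagraph}[1]{\medskip\noindent\textbf{#1.}\hspace{1mm}}

\title{The PGM-index by rounding:\\ a short proof of its worst-case bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The PGM-index of Ferragina and Vinciguerra is a learned index with worst-case
guarantees. If $m$ is the least number of segments that approximate the ranks
of the keys within a fixed error $\eps$, it takes $\Theta(m)$ space and answers
queries in $O(\log m)$ time. The known proof passes through a greedy
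convex-hull algorithm, the optimality of that algorithm, and a lower bound on
the length of the segments it outputs.

We give a proof that needs none of these three. Rounding the rank function
bounds the size of every optimal approximation, however it was found, and the
space, time and I/O bounds follow from this one inequality. The proof uses no
external result, and it covers repeated keys and queries for absent keys.
\end{abstract}

\section{Introduction}

Learned indexes search a sorted array by predicting the position of a key and
then correcting the prediction locally. Their appeal is that regular data can
be indexed in very little space. To rely on them, one also wants guarantees
that hold on all inputs and that are easy to check.

We consider the \emph{fully indexable dictionary} problem. A sorted array
$A[0,n-1]$ holds $n\ge1$ real keys, possibly repeated. Given a real $x$, we must
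compute $r=\rank_A(x)=|\{i : A[i]<x\}|$. This value settles the other usual
queries:
\begin{itemize}
\item \emph{membership}: $x$ is present if and only if $r<n$ and $A[r]=x$;
\item \emph{predecessor}: the largest key below $x$ is $A[r-1]$, provided that
  $r>0$;
\item \emph{range}: the keys in $[x,y]$ occupy consecutive positions starting
  at $r$.
\end{itemize}

\myparagraph{Background and related work}
Learned indexes were proposed by Kraska et al.~\cite{Kraska}. The
FITing-tree~\cite{Galakatos} predicts with segments of bounded error and keeps
them in a search tree. Ferragina and Vinciguerra~\cite{FV19} (see
also~\cite{VFM,FV20}) use the fewest possible segments and index them
recursively by further segments. The result is the PGM-index, and their main
theorem~\cite[Theorem~1]{FV19} bounds its space, query time and I/Os.

Their proof is brief, but it builds on a result in computational geometry. It
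first invokes O'Rourke's line-fitting algorithm~\cite{ORourke}, together with
the fact that running it greedily minimises the number of
segments~\cite[Lemma~1]{FV19}. It then uses horizontal lines to show that the
segments produced by this algorithm cover at least $2\eps$ keys
each~\cite[Lemma~2]{FV19}, the last one being an implicit exception. Finally, it
sums over the levels. Liu et al.~\cite[Theorem~2.4]{Liu} restate this argument
with $2\eps+1$ keys per segment, and we know of no simpler one in the
literature. The dependence on the algorithm is a delicate point, since
G{\ae}de et al.~\cite{Gaede} dispute its optimality when the error is bounded
over the whole universe. Analyses for random keys, such as~\cite{FLV,Chen},
address a different question.

Horizontal segments and the sum over the levels remain in our proof, and both
come from~\cite{FV19}. Approximating a monotone function by cutting its set of
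values into equal parts is a classical device, associated with Kahane
(see~\cite{DeVore}). Croquevielle et al.~\cite{Croquevielle} apply it to learned
indexes with piecewise constant models.

\myparagraph{Our contribution}
We simplify the analysis and leave the stored data structure unchanged.
\begin{enumerate}
\item We prove the theorem of~\cite{FV19} directly from the definitions, by
  comparing a whole level of the index with the rounded rank function. No
  construction algorithm and no bound on individual segments is involved. The
  complete proof is in Section~\ref{sec:pgm}. It includes the correctness of
  the search for absent and repeated keys, which~\cite{FV19} does not prove.
\item Segment error is measured in more than one way in~\cite{FV19}, and the
  value of $m$ depends on the choice. Section~\ref{sec:pointwise} shows that
  the same proof works when the error is measured only at the array entries,
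  or over the whole universe.
\end{enumerate}
The theorem makes no claim about construction time. For completeness,
Section~\ref{sec:build} gives a short derivation of the known linear-time
construction. Nothing before that section depends on it.

\section{The PGM-index}\label{sec:pgm}

Fix an integer $\eps\ge1$ and put $d=2\eps+1$. A key or a coefficient takes one
word, and arithmetic, comparisons and rounding take constant time. Space is
counted in addition to $A$. In external memory, arrays are stored contiguously
and an I/O transfers $B$ consecutive words.

The index has two ingredients, a piecewise linear approximation (PLA) of the
rank function and a recursion. We need one lemma for each. Throughout, $X$ is a
sorted array of $N\ge1$ keys.

\subsection{The optimal PLA-model}

\begin{definition}\label{def:segment}
A \emph{segment} is a linear function $f$ with a \emph{range} $[u,v]$, where
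$u\le v$ are keys of $X$. It is \emph{$\eps$-approximate} if
$|f(x)-\rank_X(x)|\le\eps$ for every $x\in[u,v]$. Only its \emph{first key} $u$,
its slope and its intercept are stored.
\end{definition}

\begin{definition}\label{def:model}
A \emph{PLA-model} of $X$ is a left-to-right sequence of $\eps$-approximate
segments whose ranges are disjoint and cover the keys of $X$. It is
\emph{optimal} if it has as few segments as possible.
\end{definition}

\begin{lemma}[Rounding]\label{lem:round}
An optimal PLA-model of $X$ exists, and its number $t$ of segments satisfies
$t-1\le (N-1)/d$.
\end{lemma}
\begin{proof}
The function
\[
  g(x)=d\,\lfloor \rank_X(x)/d\rfloor+\eps
\]
is nondecreasing and everywhere within $\eps$ of $\rank_X$. The keys have ranks
in $\{0,\dots,N-1\}$, so $g$ takes at most $1+(N-1)/d$ values on them. For each
such value, take the horizontal segment at that height from the first to the
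last key where $g$ attains it. These segments form a PLA-model.
\end{proof}

\subsection{Searching the PLA-model}

Take a PLA-model of $X$ with functions $f_1,\dots,f_t$, and let
$Y=(u_1,\dots,u_t)$ be the array of its first keys. The rank of a query in $Y$
almost determines its rank in $X$.

\begin{lemma}\label{lem:search}
Let $j=\rank_Y(x)$. If $j=0$, then $\rank_X(x)=0$. Otherwise $\rank_X(x)$ is
within $\eps$ of one of the estimates $p=f_j(x)$ and $q=f_{j+1}(u_{j+1})$, where
$q=N$ if $j=t$.
\end{lemma}
\begin{proof}
If $j=0$, then $x\le u_1=X[0]$. If $x$ is in the range of segment $j$, then $p$
works by definition. Otherwise the keys below $x$ are exactly those in the
first $j$ ranges. Then $\rank_X(x)$ equals $\rank_X(u_{j+1})$, or $N$ if $j=t$,
and $q$ works.
\end{proof}

A \emph{Recursive PGM-index} on $A$ is obtained as follows. Set $X_0=A$. For
$\ell=1,2,\dots$, level $\ell$ is any optimal PLA-model of $X_{\ell-1}$, stored
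as an array of $m_\ell$ segments, and $X_\ell$ is the array of their first keys.
The last level $L$ is the first one with a single segment. Thus $m=m_1$ is the
minimum number of $\eps$-approximate segments covering $A$.

For $c>1$, we say that the index has \emph{fan-out at least $c$} if
\begin{equation}\label{eq:fanout}
  m_{\ell+1}-1\le (m_\ell-1)/c \qquad\text{for } 1\le\ell<L .
\end{equation}
This makes precise the data-dependent fan-out of~\cite{FV19}. It holds if every
level shrinks by a factor $c$. It also holds if, on every level above the first,
all segments but one cover at least $c$ keys.

\begin{theorem}[Ferragina and Vinciguerra]\label{thm:main}
Every Recursive PGM-index on $A$ has fan-out at least $2\eps+1$ and occupies
$\Theta(m)$ space. A rank, membership or predecessor query costs
$O(\log m+\log(2\eps+1))$ time and, if the fan-out is at least $c$,
\[
  O\bigl((1+\log_c m)\log(2+\eps/B)\bigr) \text{ I/Os}.
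\]
A range query reporting $K$ keys costs a further $O(1+K)$ time and $O(1+K/B)$
I/Os. All hidden constants are absolute.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:round} applied to $X_\ell$ is~\eqref{eq:fanout} with $c=d\ge3$.
In particular, the recursion ends. For any $c$ satisfying~\eqref{eq:fanout} we
have $m_\ell-1\le(m-1)/c^{\ell-1}$. Since $m_\ell\ge2$ for $\ell<L$, this gives
$L\le2+\log_c m$. Taking $c=3$, the total number of segments lies between $m$
and $L+\frac32(m-1)=O(m)$.

One comparison gives the rank of $x$ in $X_L$. To pass from its rank in $X_\ell$
to its rank in $X=X_{\ell-1}$, binary search the at most $d$ possible ranks
within $\eps$ of each estimate of Lemma~\ref{lem:search}. One of the two
searches finds the rank, which we recognise as the only $r$ with
$X[r-1]<x\le X[r]$ (taking $X[-1]=-\infty$ and $X[N]=+\infty$). This step costs
$O(\log d)$ time. It costs $O(\log(2+\eps/B))$ I/Os, because after that many
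halvings the remaining entries lie in $O(1)$ blocks. Multiplying these costs by
$L\le2+\log_d m$ and by $L\le2+\log_c m$, respectively, gives the bounds for
rank. Membership and predecessor need one more access to $A$, and a range query
scans at most $K+1$ consecutive entries.
\end{proof}

These are the bounds of~\cite[Theorem~1]{FV19}, namely $O(\log m)$ time for
fixed $\eps$ and $O((\log_c m)\log(\eps/B))$ I/Os with $c\ge2\eps$. Our additive
constants only keep the expressions meaningful when $m=1$, $\eps\le B$ or $K=0$.
Table~\ref{tab:proofs} compares the two proofs, and two examples explain where
they differ.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Ingredient & Proof in~\cite{FV19} & This proof\\
\midrule
Line fitting by convex hulls & cited & not used\\
Optimality of greedy segmentation & cited & not used\\
Lower bound on the length of each segment & used & not used\\
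Horizontal segments and a geometric sum & used & used\\
Correctness for absent and repeated keys & not proved & Lemma~\ref{lem:search}\\
\bottomrule
\end{tabular}
\caption{What the two proofs of Theorem~\ref{thm:main} rely on.}
\label{tab:proofs}
\end{table}

\myparagraph{Optimal models can have short segments}
The bound on individual segments is a property of the greedy algorithm, and
optimality alone does not imply it. Let $X=(0,M,M+1,\dots,M+d)$ with $M>d^2$. A
single segment would need slope at most $d/M$ because of the keys $0$ and $M$,
and at least $1/d$ because of $M$ and $M+d$, which is impossible. So the
function $0$ on $[0,0]$ and the function $x-M+1$ on $[M,M+d]$ form an optimal
model, whose first segment covers one key.

\myparagraph{Why we try both estimates}
The estimates $p$ and $q$ appear in a footnote of~\cite{FV19}, which searches
only around $\min\{p,q\}$. Under Definition~\ref{def:segment} this can fail for
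repeated keys. Let $X$ consist of $z>2\eps$ zeros followed by a one. The rank
jumps by $z$ just after $0$, so the first range must be $[0,0]$. As $x$
decreases to $0$, the estimate $p$ tends to $f_1(0)\le\eps$ while the rank stays
at $z$. Trying both estimates avoids this failure, needs no extra space, and
makes no assumption on the signs of the slopes.

\section{The Pointwise PGM-index}\label{sec:pointwise}

Definition~\ref{def:segment} is the formal notion of error in~\cite{FV19}. The
lemmas of that paper, however, measure the error only at the points $(X[i],i)$,
as do later works~\cite{Chen,Sato}. Define a \emph{pointwise model} of $X$ as a
partition of the positions into runs of consecutive integers, each with a linear
function $f$ such that $|f(X[i])-i|\le\eps$ for all $i$ in the run. Equal keys
may belong to different runs.

\begin{proposition}
Theorem~\ref{thm:main} also holds when the levels are optimal pointwise models
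and $m$ is the minimum size of a pointwise model of $A$.
\end{proposition}
\begin{proof}
For Lemma~\ref{lem:round}, round the position $i$ to
$d\lfloor i/d\rfloor+\eps$.

Lemma~\ref{lem:search} holds with $\eps+1$ in place of $\eps$. The case $j=0$ is
unchanged, so let $j\ge1$ and $r=\rank_X(x)$. A run has its first key below $x$
exactly when it starts before position $r$. Hence $r-1$ is in run $j$. If $r$ is
in that run too, then $p$ lies between $f_j(X[r-1])$ and $f_j(X[r])$, and so in
$[r-1-\eps,\,r+\eps]$. Otherwise $r$ starts run $j+1$ or equals $N$, and so
$|q-r|\le\eps$.

The proof of Theorem~\ref{thm:main} now applies with searches over $d+2$
possible ranks.
\end{proof}

If the slopes of a pointwise model are nonnegative, then
$p\ge f_j(X[r-1])\ge r-1-\eps$ and $q\ge r-\eps$ in both cases of the proof.
Hence $\min\{p,q\}$ is within $\eps+1$ of $r$, and a single search around the
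estimate of~\cite{FV19} suffices.

\myparagraph{Covering the whole universe}
Definition~2 of~\cite{FV19} asks the ranges to cover all possible queries,
whereas the theorem there speaks of covering $A$. For the former reading, let
the ranges be $t$ left-open, right-closed intervals that partition the real line
(the outer ones unbounded), and recurse on the $t-1$ breakpoints. The level sets
of $g$ are intervals of this kind, and $g$ has at most $N/d$ jumps. With
$N=m_\ell-1$, this is again~\eqref{eq:fanout} for $c=d$. The rank of $x$ among
the breakpoints identifies the range that contains $x$, so
Theorem~\ref{thm:main} follows without Lemma~\ref{lem:search}.

\section{The linear-time construction}\label{sec:build}

The algorithm below is essentially O'Rourke's~\cite{ORourke}. We describe it
through monotone functions of the slope.

\begin{proposition}
An optimal PLA-model of $X$, or an optimal pointwise model, can be computed in
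$O(N)$ time. Hence the corresponding index on $A$ can be built in $O(n)$ time.
\end{proposition}
\begin{proof}
Build the segments from left to right, extending each for as long as some line
fits. A line that fits a stretch of keys fits every part of it. By induction,
our $i$th segment therefore ends no earlier than the $i$th segment of any other
model, and the result is optimal.

Extending a segment adds points $(x_i,y_i)$, in nondecreasing order of $x_i$, at
which we require $|f(x_i)-y_i|\le\eps$. In the pointwise case these are the
points $(X[i],i)$. Under Definition~\ref{def:segment}, we start from
$(u,\rank_X(u))$. Moving the right end from $v$ to the next larger key $v'$ adds
$(v,\rank_X(v'))$ and $(v',\rank_X(v'))$, since the rank is constant on
$(v,v']$.

For a slope $s$, let $H(s)=\max_i(y_i-sx_i)$ and $G(s)=\min_i(y_i-sx_i)$. Some
line of slope $s$ fits if and only if $H(s)-G(s)\le2\eps$, and then the
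intercept $(H(s)+G(s))/2$ works. We maintain the set $I$ of such slopes,
initially $\mathbb R$, and we keep the restrictions of $H$ and $G$ to $I$ as two
double-ended queues of linear pieces.

For a new point $(x,y)$, put $\rho(s)=y-sx$. Since $x\ge x_i$ for all $i$, both
$H-\rho$ and $G-\rho$ are nondecreasing. So the new conditions $H-\rho\le2\eps$
and $G-\rho\ge-2\eps$ trim $I$ from the right and from the left, and $I$ remains
a closed interval. We trim both queues with it. Likewise, passing to
$\max\{H,\rho\}$ and $\min\{G,\rho\}$ overwrites a left end of $H$ and a right
end of $G$ with the single piece $\rho$. In each of these four steps, we find
the crossing point by deleting pieces from the relevant end. A point creates at
most two pieces, so it costs $O(1)$ amortised time.

Before each extension, record a fitting line in $O(1)$ time. Its slope is a
finite endpoint of $I$, or $0$ if $I=\mathbb R$, in which case $H$ and $G$ are
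single pieces. If the extension empties $I$, output the recorded line and start
a new segment at the rejected key. Each key is handled at most twice, so the
time is $O(N)$. Over all levels, it is $O(n+\sum_\ell m_\ell)=O(n)$.
\end{proof}

\section{Conclusions and future work}

The worst-case bounds of the PGM-index follow from the fact that an optimal
model has no more pieces than the rounded rank function. Line fitting is needed
only to build the index quickly. In fact, the proof of Theorem~\ref{thm:main}
never uses linearity. It applies to any family of functions that contains the
constants and whose members take constant space and evaluation time. It would be
interesting to know whether the distribution-aware index of~\cite{FV19} can be
analysed as briefly, by rounding the cumulative query probability.

\end{document}
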